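\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\Ii}{\mathsf{I}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Additive Information Loads and the Number of Non-Forgetting Tasks with Arbitrary Loss Regions}
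\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a universal factor, how many tasks can share one parameter vector on $\Sp^{d-1}(\sqrt d)$ when their acceptable loss regions are arbitrary closed sets in independent random orientations and $d\to\infty$. No convexity, smoothness or symmetry is assumed. We use each region as a codebook for the Gaussian channel, and call its gap to capacity at signal-to-noise ratio $\lambda$ a load $\ell(\lambda)$ of the task. If the regions have a common point, up to distance $o(\sqrt d)$, then they have loads with $\sum_i\ell_i(\lambda)\le\frac12\log(1+\lambda)$ for all $\lambda$. Conversely, loads with $\sum_i\ell_i(\lambda)\le\frac12\log(1+\lambda/100)$ for all $\lambda$ guarantee such a point. The additivity of codimension, known for subspaces and convex cones, thus extends to all sets with a gap of $20$ dB. For smooth losses, convex or not, we also find the sharp constant when the number of tasks is large: it is the squared ground state energy of a spherical spin glass. For quadratic losses with a generic optimum, it depends on the first two moments of the Hessian spectrum and not on the largest eigenvalue.
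\end{abstract}

\section{Introduction}
A continual learner that never forgets must keep its parameter inside the acceptable loss region of every task it has met. Whatever its memory and computing power, it fails once these regions have no common point \cite{Knoblauch}. The number of tasks at which this happens is therefore a basic limit of the model. It is usually discussed through local quantities, such as the largest Hessian eigenvalue \cite{Mirzadeh} or the number of directions that a task freezes \cite{Farajtabar}. Acceptable regions need not be convex, however, and then no quantity measured at a single optimum describes them.

Mirhosseini \cite{Source} studied this limit on the sphere $\Sp^{d-1}(\sqrt d)$, with random task optima, a fixed number $T$ of tasks, and $d\to\infty$. Under an isotropy assumption each region is a geodesic ball, and \cite{Source} gives a sufficient condition on $T$, in terms of the largest Hessian eigenvalue, for the balls to intersect. It also bounds the information carried by a learner viewed as a sequence of channels. This leaves the general question open. For regions of arbitrary shape, which property of a single task measures the share of the model that it uses, and how do the shares combine?

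We answer by applying a channel to the regions themselves. Send a random point of a region through Gaussian noise at signal-to-noise ratio (SNR) $\lambda$, and record how far the information per dimension falls short of $\frac12\log(1+\lambda)$. We call this function of $\lambda$ a \textit{load}. Theorem~\ref{thm:main} states that loads add. Tasks can coexist only if their total load stays below the channel capacity at every SNR, and they do coexist if it stays below the capacity of a channel that is $20$ dB weaker. Theorem~\ref{thm:count} deduces the number of non-forgetting tasks within a universal factor, for every shape of region. Theorem~\ref{thm:smooth} gives the exact asymptotic constant for smooth losses.

The closest two-sided results that we know require convexity. Randomly rotated convex cones share a ray essentially when their statistical codimensions sum to less than $d$; see \cite{ALMT} for two cones and \cite[Theorem 3.5]{McCoyTropp} for several. Convex bodies under rigid motions are treated in \cite{LotzTropp}. For a general set, Gordon's theorem \cite{Gordon} gives a sufficient condition for a random subspace to miss it. Mattila's theorems \cite{Mattila} apply to general sets, but they concern a fixed dimension and a set of motions of positive measure. In form, our result is nearer to the majorizing measure theorem \cite{Talagrand}, which characterizes the Gaussian width of an arbitrary set up to a constant. Its information theoretic proofs by Liu \cite{Liu} and Zadik \cite{Zadik} also use self-couplings and the Gaussian channel. They concern the supremum of a Gaussian process, and do not address the intersection of several sets.

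Our proof combines several known ideas with a new application of Borell's reverse hypercontractive inequality \cite{Borell}. We plant a solution and compare it with a posterior sample, as in \cite{AchlioptasCO,MNSZ}. Planting alone fails even for geodesic balls, so we first move to a smaller sphere on which it succeeds. This follows the spirit of Bolthausen's conditioning \cite{Bolthausen} and of the spin glass constructions of Subag \cite{Subag} and Huang and Sellke \cite{HuangSellke}. We implement it for arbitrary sets by stochastic localization \cite{Eldan,EAM}. Theorem~\ref{thm:smooth} is a counterpart, for tasks that involve all $d$ coordinates, of the reduction of random constraint satisfaction problems to spin glasses \cite{DMS,JMSS}. Its proof uses the comparison method of \cite{NPV}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:load} defines loads. Section~\ref{sec:cap} states the theorems, the main steps and some examples. All proofs are in the appendices.

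\textit{Notations}: Vectors are bold and matrices are roman bold. We write $\Sp=\Sp^{d-1}(\sqrt d)$, $\sigma$ for the uniform law on $\Sp$, and $\Hh$ for the Haar law on $SO(d)$. Distances are Euclidean, logarithms are natural, and $D(\cdot\|\cdot)$ is the KL divergence. The letters $\bN,\bN'$ denote standard Gaussian vectors independent of everything else. Convergence in probability is written $\xrightarrow{P}$, and $o_P$ has the corresponding meaning. Limits are taken with $T$ fixed, as $d\to\infty$ through an infinite set of dimensions.

\section{Acceptable Loss Regions in Random Orientation}\label{sec:model}
Task $i$ is described, in each dimension, by a nonempty closed set $\A_i\subseteq\Sp$. The main case is a sublevel set $\{\bx:R_i(\bx)-\min R_i\le d\eta\}$ of a loss $R_i$. Let $\bU_1,\dots,\bU_T$ be independent with law $\Hh$. A parameter $\bw$ is acceptable for task $i$ if $\bU_i\bw\in\A_i$. The \textit{feasible set} and the \textit{conflict} of the tasks are
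\begin{equation}
\mathcal K_T:=\bigcap_{i=1}^T\bU_i^{-1}\A_i,\qquad G:=\min_{\bw\in\Sp}\ \max_{i\le T}\ \frac{\dist(\bU_i\bw,\A_i)}{\sqrt d}.
\end{equation}
We call the tasks \textit{compatible} if $G\xrightarrow{P}0$, or equivalently $\E G\to0$.

There is a universal $c_0>0$ such that every function $F$ on $SO(d)^T$ that is $1$-Lipschitz for the Frobenius norm satisfies
\begin{equation}
\Pp\big[|F-\E F|\ge t\big]\le2e^{-c_0dt^2},\qquad d\ge3;\label{conc}
\end{equation}
see \cite[Chapter 5]{Meckes}. The conflict is such a function. Hence, for fixed $\epsilon,\delta>0$,
\begin{equation}
\Pp[G\le\epsilon]\ge\tfrac12e^{-\delta d}\quad\Longrightarrow\quad\E G\le\epsilon+\sqrt{\delta/c_0}+o(1).\label{boost}
\end{equation}

\begin{remark}\label{rem:slack}
By \eqref{boost}, the tasks are compatible whenever $\Pp[\mathcal K_T\ne\emptyset]\ge e^{-o(d)}$. Conversely, suppose that the tasks are compatible and their losses are $O(\sqrt d)$-Lipschitz. Then $\Pp[\mathcal K_T\neq\emptyset]\to1$ after any fixed increase of the tolerance $\eta$.
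\end{remark}

\begin{remark}
In \cite{Source} the optima are sampled from a Neyman--Scott process. With fixed intensities its number of clusters diverges, so $T$ sampled optima lie in distinct clusters with probability tending to one. They are then independent and uniform. That model is thus asymptotically the case in which every $\A_i$ is a geodesic ball. As in \cite{Source}, the learner may consult the current feasible set, so the only obstacle to learning without forgetting is that this set becomes empty.
\end{remark}

\section{Task Loads from the Gaussian Channel}\label{sec:load}
A \textit{source} is a sequence of random vectors $\bX\in\mathbb R^d$ such that, for some constant $C$, $\|\bX\|\le C\sqrt d$ with probability tending to one. Let $\mu$ be its law. The channel $\bY=\sqrt\lambda\bX+\bN$ has information density
\begin{equation}
\imath_\mu(\lambda;\bX,\bN):=\log\frac{p(\bY|\bX)}{p(\bY)}=-\log\int\exp\Big\{-\frac\lambda2\|\bX-\bx\|^2-\sqrt\lambda\langle\bN,\bX-\bx\rangle\Big\}\mu(\mathrm d\bx).\label{dens}
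\end{equation}
Following the classical notion of information stability \cite{Pinsker}, we call the source \textit{stable with rate} $\Ii$ if $\imath_\mu(\lambda;\bX,\bN)/d\xrightarrow{P}\Ii(\lambda)$ for every $\lambda\ge0$. Put $\Cc(\lambda):=\frac12\log(1+\lambda)$.

\begin{definition}
The \textit{load} of a stable source with values in $\Sp$ is $\ell:=\Cc-\Ii$. A function $\ell$ is a \textit{load of the region} $\A$ if it is the load of such a source with $\dist(\bX,\A)=o_P(\sqrt d)$.
\end{definition}

A region usually has many loads, one for each way of spreading a source over it. Roughly, $\ell(\lambda)$ is the entropy per dimension that the task removes from the sphere at resolution $\lambda^{-1/2}$ per coordinate. For $\bX\in\Sp$ and $\gamma_\lambda:=\mathcal N(\bm0,(1+\lambda)\mathbf I_d)$, its finite-dimensional version is
\begin{equation}
\mathsf D_{\bX}(\lambda):=D(P_{\bY}\|\gamma_\lambda)=d\,\Cc(\lambda)-I(\bX;\bY).
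\end{equation}

\begin{proposition}\label{prop}
Let $\bX\sim\mu$ be stable with rate $\Ii$.
\begin{enumerate}
\item[(a)] A source whose law is at most a constant times $\mu$ is stable with rate $\Ii$.
\item[(b)] A source equal to $\bX+o_P(\sqrt d)$ is stable with rate $\Ii$. In particular, the uniform source on $\Sp$ has load zero.
\item[(c)] If $\bX\in\Sp$, then $\mathsf D_{\bX}(\lambda)/d\to\ell(\lambda)$, and
\begin{equation}
\Ii(\lambda)=\frac12\int_0^\lambda v(s)\,\mathrm ds,\qquad v(s)=\frac1{1+s+\pi(s)},\label{vpi}
\end{equation}
where $\pi:[0,\infty)\to[0,\infty]$ is nondecreasing and right-continuous. The minimum mean square error per dimension converges to $v(s)$ at each continuity point $s>0$. The load is nondecreasing, and it is convex as a function of $\lambda/(1+\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

We call $v$ the \textit{MMSE curve}. Each of $\ell,\Ii,v,\pi$ determines the others.

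\section{Number of Tasks without Forgetting}\label{sec:cap}
\subsection{Arbitrary Regions}

\begin{theorem}\label{thm:main}
Let $\A_1,\dots,\A_T\subseteq\Sp$ be arbitrary nonempty closed sets.
\begin{enumerate}
\item[(a)] If the tasks are compatible then, along a subsequence of the dimensions, the regions have loads satisfying
\begin{equation}
\sum_{i=1}^T\ell_i(\lambda)\le\frac12\log(1+\lambda)\qquad\text{for all }\lambda\ge0.\label{nec}
\end{equation}
\item[(b)] The tasks are compatible if the regions have loads satisfying
\begin{equation}
\sum_{i=1}^T\ell_i(\lambda)\le\frac12\log\Big(1+\frac\lambda{100}\Big)\qquad\text{for all }\lambda\ge0.\label{suf}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a single region $\A$, let $T^*(\A)$ be the supremum of the $T$ for which $T$ copies of $\A$ are compatible along some subsequence of the dimensions. Let $N(\A)$ be the supremum of the $T$ for which, along some subsequence, $\A$ has loads $\ell_1,\dots,\ell_T$ satisfying \eqref{nec}. The definition of $N(\A)$ involves no rotations and no intersections.

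\begin{theorem}\label{thm:count}
If $T$ regions have loads satisfying \eqref{nec}, then some $\lfloor T/500\rfloor$ of the tasks are compatible. Consequently, for every region $\A$,
\begin{equation}
\lfloor N(\A)/500\rfloor\le T^*(\A)\le N(\A).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

Different ranges of the SNR express different obstructions.

\textit{Example 1 (Geodesic balls, low SNR)}: Let $\A_i$ be a ball of angular radius $r_i<\pi/2$. A source near $\A_i$ has $\|\E\bX\|^2/d\ge\cos^2r_i-o(1)$, so $\ell_i'(0)\ge\frac12\cos^2r_i$. As $\lambda\to0$, condition \eqref{nec} gives $\sum_i\cos^2r_i\le1$. This is the exact threshold. Indeed, the rotated centers $\bm\Theta_i$ are asymptotically orthogonal, so under this condition the normalization of $\sum_i\bm\Theta_i\cos r_i$ is within $o_P(\sqrt d)$ of every ball.

\textit{Example 2 (Frozen directions, high SNR)}: Let $\A_i$ be the intersection of $\Sp$ with a subspace of codimension $\beta_id$. Every rate is at most $(1-\beta_i)\Cc(\lambda/(1-\beta_i))$. As $\lambda\to\infty$, condition \eqref{nec} gives $\sum_i\beta_i\le1$, again the exact threshold.

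\textit{Example 3 (Prescribed weight histogram, intermediate SNR)}: Let $\nu$ be a law on $\mathbb R$ with second moment one. Let $\A$ consist of the points of $\Sp$ whose empirical coordinate law is within $\epsilon_d$ of $\nu$ in quadratic Wasserstein distance, where $\epsilon_d\to0$ slowly. Write $\Ii_\nu$ for the mutual information of the scalar Gaussian channel with input $\nu$. Independent coordinates give the load $\Cc-\Ii_\nu$. No load is smaller, because the channel is memoryless and mutual information is concave in the input law. Hence
\begin{equation}
N(\A)=\Big\lfloor\inf_{\lambda>0}\frac{\Cc(\lambda)}{\Cc(\lambda)-\Ii_\nu(\lambda)}\Big\rfloor .
\end{equation}
For nearly binary weights, let $\nu$ be the equal mixture of $\mathcal N(\pm\sqrt{1-\tau^2},\tau^2)$. The ratio diverges both as $\lambda\to0$ and as $\lambda\to\infty$, so neither earlier obstruction is present. Yet $\Ii_\nu(\tau^{-2})\le\frac32\log2$, so two tasks are already incompatible when $\tau\le1/8$.

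\subsection{Steps toward Achievability}
Theorem~\ref{thm:main}(b) rests on three lemmas. Two uniform points of $\Sp$ must share about $\frac d2\log\frac1{1-q^2}$ nats in order to have overlap $q$. The first lemma says that other marginals reduce this cost by at most their load. There is no additional error term, which is essential because the bound is summed over all tasks.

\begin{lemma}\label{lem:overlap}
Let $\bX,\bX'\in\Sp$ have any joint law, and let $0\le q<1$ satisfy $qd\le|\E\langle\bX,\bX'\rangle|$. Then, with $\lambda=2q/(1-q)$,
\begin{equation}
I(\bX;\bX')\ge\frac d2\log\frac1{1-q^2}-\frac{\mathsf D_{\bX}(\lambda)+\mathsf D_{\bX'}(\lambda)}2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:overlap}.
\end{proof}

In terms of $\lambda$, the quantity $\frac12\log\frac1{1-q^2}$ equals
\begin{equation}
\Cc_0(\lambda):=\frac12\log\Big(1+\frac{\lambda^2}{4(1+\lambda)}\Big).
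\end{equation}
For MMSE curves $v_{1:T}$, let $\mathsf g(v_{1:T})$ be the supremum of $\limsup\E G$ over all infinite sets of dimensions and all regions that have the corresponding loads.

\begin{lemma}\label{lem:plant}
If $\delta>0$ and $\sum_i\ell_i(\lambda)\le\Cc_0(\lambda)+\delta$ for all $\lambda$, then $\mathsf g(v_{1:T})\le\sqrt{2\delta/c_0}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plant}.
\end{proof}

Near zero, $\Cc_0$ is quadratic while a load can be linear, as in Example 1. The third lemma lets us remove the low-SNR part of the loads. It fixes one component of the parameter, in a direction that at most one task may choose.

\begin{lemma}\label{lem:slice}
Let $0<a<1$ and $\lambda_1,\dots,\lambda_T\in[0,\infty)$. Suppose that every task is a \emph{follower}, meaning $\int_0^{\lambda_i}v_i^2=a^2$, except possibly for one \emph{leader}, which has $\lambda_i=0$ and $1-v_i(0)=a^2$. Then
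\begin{equation}
\hat v_i(\lambda):=\frac1{1-a^2}\,v_i\Big(\lambda_i+\frac\lambda{1-a^2}\Big)
\end{equation}
are MMSE curves of stable sources on the sphere, and $\mathsf g(v_{1:T})\le\mathsf g(\hat v_{1:T})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slice}.
\end{proof}

\subsection{The Sharp Constant for Smooth Losses}
Let $R$ be a $C^2$ loss on $\Sp$ whose spherical gradient and Hessian satisfy $\|\nabla R\|\le B\sqrt d$ and $\|\nabla^2R\|_{\mathrm{op}}\le B$, with $B$ independent of $d$. Define
\begin{equation}
\xi_d(q):=\frac1d\operatorname{Cov}\big(R(\bU_1\bw),R(\bU_1\bw')\big),\qquad\langle\bw,\bw'\rangle=qd .
\end{equation}
Assume that $\xi_d\to\xi\not\equiv0$ uniformly on $[-1,1]$. By Schoenberg's theorem \cite{Schoenberg}, $\xi$ is a power series with nonnegative coefficients. Its constant term vanishes, since $\xi_d$ has mean zero at the overlap of two independent uniform points.

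For a polynomial $\xi$, let $H$ be the centered Gaussian field on the unit sphere with covariance $\xi(\langle\bx,\bx'\rangle)/d$. The zero-temperature Parisi formula \cite[Theorem 1]{ChenSen}, \cite{JT}, with the linear term acting as an external field, states that
\begin{equation}
\lim_{d\to\infty}\E\max H=\mathsf P(\xi):=\frac12\inf_\phi\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\mathrm dq\Big\},\label{parisi}
\end{equation}
where $\phi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,1]$. For a power series, let $\mathsf P(\xi)$ be the increasing limit of $\mathsf P$ over its truncations.

\begin{theorem}\label{thm:smooth}
Let every task have the region $\{\bx:R(\bx)\le\int R\,\mathrm d\sigma-d\Delta\}$. For each $\epsilon\in(0,1)$ there is $\Delta_0>0$ such that, for $0<\Delta<\Delta_0$,
\begin{equation}
\lim_{d\to\infty}\Pp[\mathcal K_T\ne\emptyset]=\begin{cases}1,&T\le(1-\epsilon)\,\mathsf P(\xi)^2/\Delta^2,\\0,&T\ge(1+\epsilon)\,\mathsf P(\xi)^2/\Delta^2.\end{cases}
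\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\textit{Example 4 (Anisotropic curvature)}: Let $R(\bw)=\frac12(\bw-\bm\theta)^\top\mathbf H(\bw-\bm\theta)$, with $\mathbf H\succeq0$ bounded and tolerance $d\eta$. Suppose that $\operatorname{tr}\mathbf H^k/d$ and $\bm\theta^\top\mathbf H^k\bm\theta/d$ have the same limit $m_k>0$ for $k=1,2$, as they do for a generic optimum $\bm\theta\in\Sp$. Then $\xi(q)=m_2q+\frac12(m_2-m_1^2)q^2$, and $\mathsf P(\xi)^2=\xi'(1)$ by \cite[Proposition 1]{ChenSen}. Therefore
\begin{equation}
T^*\sim\frac{2m_2-m_1^2}{(m_1-\eta)^2}\qquad\text{as }\eta\uparrow m_1 .
\end{equation}
The largest eigenvalue does not appear. Its role in \cite{Source} comes from isotropy, which makes it equal to the mean eigenvalue.

\begin{remark}
The constant $100$ in \eqref{suf} is not optimized, but it cannot be replaced by $1$. Take $R(\bw)=\frac12\bw^\top\mathbf H\bw$, where $\mathbf H$ has eigenvalues $\pm1$ in equal numbers. Theorem~\ref{thm:smooth} and Remark~\ref{rem:slack} give $T^*\sim\Delta^{-2}$. A normalized Gaussian source with variances $1\mp2\Delta$ has load $-\frac14\log(1-4\Delta^2t^2)$, where $t=\lambda/(1+\lambda)$. Since $\Cc=-\frac12\log(1-t)\ge1.22\,t^2$, we get $N\ge1.2\,\Delta^{-2}$ for small $\Delta$.
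\end{remark}

\section{Conclusion}
For independently oriented tasks, the share of a model used by one task is a curve: the gap to Gaussian channel capacity of its acceptable region. These curves add, and they determine the number of non-forgetting tasks within a universal factor for every shape of region. For smooth losses the sharp constant is a spin glass ground state energy. Our results concern the existence of a shared parameter, with $T$ fixed as $d\to\infty$. They do not provide an efficient learner. The exact threshold for general regions, and the case in which $T$ grows with $d$, remain open.

\appendices
\section{Proof of Proposition \ref{prop}}\label{app:prop}
Let $\bX'\sim\mu'$ with $\mu'\le d\cdot\mu$. The output densities satisfy $p'\le d\cdot p$, while $p/p'>d$ has probability at most $1/d$ under $p'$. Hence
\begin{equation}
\imath_{\mu'}(\lambda;\bX',\bN)-\imath_\mu(\lambda;\bX',\bN)=o_P(d).\label{cond}
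\end{equation}
This proves (a), since events of vanishing probability under $\mu$ keep that property under a bounded change of density.

For (b), condition on an event of probability tending to one on which both sources have norm $O(\sqrt d)$ and differ by $o(\sqrt d)$ uniformly. When $\|\bN\|\le2\sqrt d$, the two exponents in \eqref{dens} then differ by $o(d)$ uniformly. Equation \eqref{cond} removes the conditioning. The standard Gaussian source has rate $\Cc$ by the law of large numbers, and it is within $o_P(\sqrt d)$ of the uniform source.

For (c), formula \eqref{dens} gives, for $\bX\in\Sp$,
\begin{equation}
|\imath_\mu|\le2\lambda d+2\sqrt{\lambda d}\,\|\bN\|,\qquad\Big|\frac{\partial\imath_\mu}{\partial\sqrt\lambda}\Big|\le4\sqrt\lambda\,d+2\sqrt d\,\|\bN\|.\label{equi}
\end{equation}
The first bound gives $I(\bX;\bY)/d\to\Ii(\lambda)$. The second shows, for later use, that stability need only be checked at rational $\lambda$.

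Let $v_d(\lambda)$ be the MMSE per dimension. By the I-MMSE identity \cite{GSV}, $I(\bX;\bY)=\frac d2\int_0^\lambda v_d$. These functions are concave. So $v_d$ converges to $v$, defined as twice the right derivative of $\Ii$, at the positive continuity points of $v$. We have $v_d(0)\le1$. Combining the best estimate at SNR $\lambda$ linearly with an independent observation at SNR $h$ gives $1/v_d(\lambda+h)\ge1/v_d(\lambda)+h$. This yields \eqref{vpi}. Finally, with $t=\lambda/(1+\lambda)$, the derivative $2\,\mathrm d\ell/\mathrm dt=\big((1+\lambda)^{-1}+\pi(\lambda)^{-1}\big)^{-1}$ is nonnegative and nondecreasing. \hfill$\square$

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}
We may assume $q>0$ and $I(\bX;\bX')<\infty$. Replacing $\bX'$ by $-\bX'$ if necessary, we may also assume $\E\langle\bX,\bX'\rangle\ge qd$. Put $s=\lambda/2=q/(1-q)$. Let $\gamma=\mathcal N(\bm0,(1+1/s)\mathbf I_d)$, and let $k_{\bx}$ be the density of $\bx+\bN/\sqrt s$ with respect to $\gamma$. For $\bx,\bx'\in\Sp$, a Gaussian integral shows that $K(\bx,\bx'):=\int k_{\bx}k_{\bx'}\,\mathrm d\gamma$ satisfies
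\begin{equation}
\log K(\bx,\bx')=\frac d2\log\frac1{1-q^2}+\frac{q\,(\langle\bx,\bx'\rangle-qd)}{1-q^2}.\label{mehler}
\end{equation}
Given $(\bX,\bX')$, draw $\bm Z$ with density $k_{\bX}k_{\bX'}/K(\bX,\bX')$ with respect to $\gamma$. Let $\rho$ be the density of $\bm Z$, and let $\rho_{\bX}$ and $\rho_{\bX'}$ be its conditional densities given $\bX$ and given $\bX'$. These laws are Gaussian mixtures with bounded means, so all logarithms below are integrable.

Borell's inequality \cite{Borell}, with exponents $0$ and $1/2$, states that for positive $h$,
\begin{equation}
\E_{\bN}\log\E_{\bN'}\,h\Big(\frac{\bN+\bN'}{\sqrt2}\Big)\ge2\log\E\sqrt{h(\bN)}.
\end{equation}
Apply it to $h(\bm n)=\rho(\bx+\bm n/\sqrt s)$, and write $\tilde\rho(\bm y)=\E\rho(\bm y+\bN'/\sqrt\lambda)$. Averaging over $\bx=\bX$ gives
\begin{equation}
2\,\E\log\int\sqrt\rho\,k_{\bX}\,\mathrm d\gamma\le\E\log\tilde\rho\big(\bX+\bN/\sqrt\lambda\big)\le\mathsf D_{\bX}(\lambda).\label{borell}
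\end{equation}
The last step is the variational formula for divergence, since $\tilde\rho$ integrates to one against $\mathcal N(\bm0,(1+1/\lambda)\mathbf I_d)$.

By Jensen's inequality, $\E\log\int\sqrt\rho\,k_{\bX}\,\mathrm d\gamma\ge\E\log(\sqrt\rho\,k_{\bX}/\rho_{\bX})(\bm Z)$. Adding the same bound for $\bX'$ and using \eqref{borell},
\begin{align}
\frac{\mathsf D_{\bX}(\lambda)+\mathsf D_{\bX'}(\lambda)}2&\ge\E\log\frac{\rho\,k_{\bX}k_{\bX'}}{\rho_{\bX}\rho_{\bX'}}(\bm Z)\nonumber\\
&=\E\log K(\bX,\bX')+I(\bX,\bX';\bm Z)-I(\bX;\bm Z)-I(\bX';\bm Z)\nonumber\\
&=\E\log K(\bX,\bX')+I(\bX;\bX'|\bm Z)-I(\bX;\bX').
\end{align}
Drop the nonnegative conditional information and use \eqref{mehler}. \hfill$\square$

\section{Proof of Lemma \ref{lem:plant}}\label{app:plant}
\subsection{Smoothing and Planting}
Let $\bX_i$ be a source for $\A_i$ with load $\ell_i$, and fix $\alpha>0$. Given $\bX_i$, draw $\tilde{\bX}_i\in\Sp$ from the von Mises--Fisher density proportional to $e^{\alpha\langle\bX_i,\cdot\rangle}$. By Laplace's method \cite[Proposition 1]{Source},
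\[
\langle\bX_i,\tilde{\bX}_i\rangle/d\xrightarrow{P}u:=\big(\sqrt{1+4\alpha^2}-1\big)/(2\alpha).
\]
By rotational symmetry about $\bX_i$, we can couple so that $\tilde{\bX}_i=u\bX_i+\sqrt{1-u^2}\bN'+o_P(\sqrt d)$. Put $\lambda'=\lambda u^2/(1+\lambda(1-u^2))$. The chain rule for information densities and Proposition~\ref{prop}(b) show that $\tilde{\bX}_i$ is stable with rate $\Cc(\lambda(1-u^2))+\Ii_i(\lambda')$. Its load is therefore $\ell_i(\lambda')\le\ell_i(\lambda)$. Its density $g_i$ with respect to $\sigma$ is at most $e^{2\alpha d}$, and $\log g_i$ is $\alpha\sqrt d$-Lipschitz.

Let $Z=\int\prod_ig_i(\bU_i\bw)\,\sigma(\mathrm d\bw)$. Define a law $\Q$ for $(\bW,\bW',\bU_{1:T})$ by the density
\begin{equation}
\frac1Z\prod_{i=1}^Tg_i(\bU_i\bW)\,g_i(\bU_i\bW')\label{planted}
\end{equation}
with respect to $\sigma^2\otimes\Hh^T$. Under $\Q$ the rotations have density $Z$, and both $\bV_i:=\bU_i\bW$ and $\bV_i':=\bU_i\bW'$ have the law of $\tilde{\bX}_i$. We claim that
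\begin{equation}
\Q[Z>e^{2\delta d}]\to0.\label{quiet}
\end{equation}
The point $\bW$ shows that $\Q[G\le2\sqrt{1-u}]\to1$. So \eqref{quiet} implies $\Pp[G\le2\sqrt{1-u}]\ge\frac12e^{-2\delta d}$ for large $d$. The lemma then follows from \eqref{boost} on letting $\alpha\to\infty$.

\subsection{Proof of the Claim}
Suppose that \eqref{quiet} fails, and put $O=\langle\bW,\bW'\rangle/d$. Along a subsequence, the law of $O$ restricted to $\{Z>e^{2\delta d}\}$ converges weakly to a nonzero measure. Let $q\in[-1,1]$ be in its support. For each $\zeta>0$, the event $\mathcal E=\{Z>e^{2\delta d},\ |O-q|<\zeta\}$ has probability bounded away from zero.

We work under $\Q'=\Q[\,\cdot\,|\mathcal E]$. This law is symmetric in $\bW$ and $\bW'$, and under it the pair $(\bW,\bW')$ is rotation invariant. Set
\[
D_i=D(\Q'_{\bV_i}\|\sigma),\qquad J=D(\Q'_{\bW,\bW'}\|\sigma^2).
\]
By invariance, $J$ is also the divergence between the laws of the overlap under $\Q'$ and $\sigma^2$. Since $\E_{\Q'}\log g_i(\bV_i)\le D_i$, formula \eqref{planted} gives
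\[
D(\Q'\|\sigma^2\otimes\Hh^T)\le2\sum_iD_i-2\delta d+O(1).
\]
For a lower bound, condition on $(\bW,\bW')$, use the superadditivity of divergence from a product measure, and apply data processing:
\[
D(\Q'\|\sigma^2\otimes\Hh^T)\ge J+\sum_i\big[D(\Q'_{\bW,\bW',\bU_i}\|\sigma^2\otimes\Hh)-J\big]\ge J+\sum_i\big[D(\Q'_{\bV_i,\bV_i'}\|\sigma^2)-J\big].
\]
As $D(\Q'_{\bV_i,\bV_i'}\|\sigma^2)=2D_i+I(\bV_i;\bV_i')$, the two bounds yield
\begin{equation}
2\delta d\le\sum_{i=1}^T\big[J-I(\bV_i;\bV_i')\big]-J+O(1).\label{key}
\end{equation}

Suppose first that $|q|=1$. Data processing by the overlap gives
\[
D_i+I(\bV_i;\bV_i')=D(\Q'_{\bV_i,\bV_i'}\|\Q'_{\bV_i}\otimes\sigma)\ge J.
\]
So each bracket in \eqref{key} is at most $D_i\le2\alpha d+O(1)$. On the other hand, $J\ge-\log\sigma^2(|O|>1-\zeta)\ge2T\alpha d$ for small $\zeta$ and large $d$. This contradicts \eqref{key}.

Now suppose that $|q|<1$, and put $\lambda=2|q|/(1-|q|)$. The density $\psi$ of $(\bW,\bW')$ under $\Q$ depends only on their angle. By \eqref{planted}, $\log\psi$ is $T\alpha d$-Lipschitz in that angle. Integrating $\psi$ over an angular window of width $1/d$ gives $\log\psi\le\frac d2\log\frac1{1-O^2}+O(\log d)$, uniformly for overlaps bounded away from $\pm1$. Hence, for small $\zeta$ and a constant $C_q$,
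\[
J/d\le\Cc_0(\lambda)+C_q\zeta+o(1).
\]
By Proposition~\ref{prop}(a), $\bV_i$ and $\bV_i'$ have load at most $\ell_i$ under $\Q'$. Lemma~\ref{lem:overlap}, applied with overlap $\max\{|q|-\zeta,0\}$, gives
\[
I(\bV_i;\bV_i')/d\ge\Cc_0(\lambda)-\ell_i(\lambda)-C_q\zeta-o(1).
\]
Substituting in \eqref{key}, we get $2\delta\le\sum_i\ell_i(\lambda)-\Cc_0(\lambda)+2TC_q\zeta\le\delta+2TC_q\zeta$. This is false for small $\zeta$. \hfill$\square$

\section{Proof of Lemma \ref{lem:slice}}\label{app:slice}
\subsection{A Direction for Each Task}
Fix a task with source $\bX$, and drop its index except from $\lambda_i$. Observe $\bY_s=s\bX+\bm B_s$, where $\bm B$ is an independent Brownian motion. The path up to time $s$ is equivalent to one channel use at SNR $s$. Let $\bM_s=\E[\bX|\bY_r,r\le s]$. By Girsanov's formula, the information density of the path is (see \cite{VW})
\begin{equation}
\imath_s=\frac12\int_0^s\|\bX-\bM_r\|^2\,\mathrm dr+\int_0^s\langle\bX-\bM_r,\mathrm d\bm B_r\rangle.\label{girs}
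\end{equation}
The stochastic integral has variance $O(d)$. So stability gives $\frac1d\int_0^s\|\bX-\bM_r\|^2\mathrm dr\xrightarrow{P}\int_0^sv$.

Let $s>0$ be a continuity point of $v$. For $r\ge s$ we have $\E\|\bM_r-\bM_s\|^2=d\,(v_d(s)-v_d(r))$. Averaging over $r\in[s,s+h]$, and letting $d\to\infty$ and then $h\to0$, shows that $\|\bX-\bM_s\|^2/d\xrightarrow{P}v(s)$. Also, $\langle\bY_{s+h}-\bY_s,\bM_s\rangle/h$ estimates $\langle\bX,\bM_s\rangle$ with mean square error at most $d/h$. Therefore
\[
\E\langle\bX-\bM_s,\bM_s\rangle^2=\E\langle\bX-\bM_{s+h},\bM_s\rangle^2+\E\langle\bM_{s+h}-\bM_s,\bM_s\rangle^2\le\frac dh+d^2\big(v_d(s)-v_d(s+h)\big).
\]
Thus $\langle\bX-\bM_s,\bM_s\rangle=o_P(d)$. Since $\|\bX\|^2=d$, we conclude that
\begin{equation}
\|\bM_s\|^2/d\xrightarrow{P}1-v(s),\qquad\langle\bX,\bM_s\rangle/d\xrightarrow{P}1-v(s).\label{ov}
\end{equation}

For a follower, observe the path up to time $\lambda_i$. The innovation $\tilde{\bm B}_s=\bm B_s+\int_0^s(\bX-\bM_r)\mathrm dr$ is a standard Brownian motion determined by the observation. Hence $\bm\Gamma=a^{-1}\int_0^{\lambda_i}v(s)\,\mathrm d\tilde{\bm B}_s$ is exactly standard Gaussian. By \eqref{ov} and bounded convergence, $\langle\bX,\bm\Gamma\rangle/d\xrightarrow{P}a^{-1}\int_0^{\lambda_i}v^2=a$. Put $\bz=\sqrt d\,\bm\Gamma/\|\bm\Gamma\|$.

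For a leader, observe the path up to a time $s_d\downarrow0$. Choose $s_d$ to decrease so slowly, through continuity points, that \eqref{ov} holds at $s_d$ with limit $1-v(0)=a^2$. Put $\bz=\sqrt d\,\bM_{s_d}/\|\bM_{s_d}\|$. Here and below, a zero vector is normalized arbitrarily.

In both cases $\bz\in\Sp$ is determined by the observation, and $\langle\bX,\bz\rangle/d\xrightarrow{P}a$. For a follower, $\bz$ is uniform on $\Sp$.

\subsection{The Source on the Slice}
Let $\hat{\bX}$ be the projection of $\bX$ onto $\bz^\perp$, rescaled to norm $\sqrt{d-1}$. With $b_d=\sqrt{(1-a^2)d/(d-1)}$, we have
\begin{equation}
\bX=a\bz+b_d\hat{\bX}+o_P(\sqrt d).\label{decomp}
\end{equation}
Hence, if $\epsilon_d\to0$ slowly enough, $\hat{\bX}$ lies with probability tending to one in
\[
\hat\A=\big\{\bm y\in\bz^\perp:\ \|\bm y\|=\sqrt{d-1},\ \dist(a\bz+b_d\bm y,\A)\le\epsilon_d\sqrt d\big\}.
\]
Given the path up to time $s$, a further channel use at SNR $h$ has information density $\imath_{s+h}-\imath_s$. At our observation time, this divided by $d$ tends in probability to $\Ii(\lambda_i+h)-\Ii(\lambda_i)$. For a leader, \eqref{girs} shows that the shift by $s_d$ is negligible.

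By Markov's inequality and a diagonal argument over rational $h$, there are sets $\mathcal O_d$ of observations, with probability tending to one, on which these convergence statements hold uniformly under the conditional law. Fix any sequence of observations in $\mathcal O_d$. By \eqref{equi}, the conditional law of $\bX$ is stable with rate $h\mapsto\Ii(\lambda_i+h)-\Ii(\lambda_i)$. Translation does not change the information density, and scaling rescales the SNR. By \eqref{decomp} and Proposition~\ref{prop}(b), $\hat{\bX}$ is therefore a stable source for $\hat\A$ in dimension $d-1$, with rate
\[
\Ii\Big(\lambda_i+\frac\lambda{1-a^2}\Big)-\Ii(\lambda_i).
\]
Its MMSE curve is $\hat v$.

\subsection{Coupling the Tasks}
Draw the observations of the $T$ tasks independently, and draw an independent uniform $\bm e\in\Sp$. Given these, draw each $\bU_i$ independently and uniformly among the rotations with $\bU_i\bm e=\bz_i$.

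The resulting rotations have law $\Hh^T$. Indeed, the leader's rotation is Haar, because $\bU_i^{-1}\bz_i=\bm e$ is uniform given $\bz_i$. Given $\bm e$ and the leader's variables, the followers' vectors $\bz_i$ are independent and uniform, so their rotations are independent and Haar.

Condition on $\bm e$ and all observations. In positively oriented bases, the restrictions $\bU_i:\bm e^\perp\to\bz_i^\perp$ are independent Haar elements of $SO(d-1)$. Let $\hat G$ be the conflict of the regions $\hat\A_i$ under these restrictions. Parameters of the form $a\bm e+b_d\bm y$ show that $G\le\hat G+\epsilon_d$.

In each dimension choose observations, from the sets $\mathcal O_d$ of the respective tasks, that maximize the conditional mean of $\hat G$ to within $1/d$. The upper limit of this mean is at most $\mathsf g(\hat v_{1:T})$. The remaining observations have vanishing probability, and $G\le2$. Hence $\limsup\E G\le\mathsf g(\hat v_{1:T})$. \hfill$\square$

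\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Necessity}
Let $\bW$ be a measurable minimizer in the definition of $G$. Put $\bX_i=\bU_i\bW$, with law $\mu_i$, and choose $\epsilon_d\to0$ with $\Pp[G\le\epsilon_d]\ge1/2$. We first make the sources $\bX_i$ stable by conditioning.

The function $h_{i,\lambda}(\bx)=\E\,\imath_{\mu_i}(\lambda;\bx,\bN)/d$ takes values in $[0,2\lambda]$. Enumerate the positive rationals. Partition $\{G\le\epsilon_d\}$ according to the values, rounded to precision $1/k$, of $h_{i,\lambda}(\bX_i)$ for all $i$ and the first $k$ rationals $\lambda$. The number of cells is bounded independently of $d$. So if $k\to\infty$ slowly with $d$, some cell $\mathcal E$ has probability at least $1/d$. Pass to a subsequence along which all its rounded values converge, and let $\Pp'=\Pp[\,\cdot\,|\mathcal E]$.

The density \eqref{dens} is $2\sqrt{\lambda d}$-Lipschitz in $\bN$, so its variance for a fixed input is at most $4\lambda d$. Together with \eqref{cond} and \eqref{equi}, this shows that each $\bX_i$ is stable under $\Pp'$. Its load $\ell_i$ is a load of $\A_i$.

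Now let $\bY=\sqrt\lambda\bW+\bN$. Since $D(\mathcal N(\sqrt\lambda\bw,\mathbf I_d)\|\gamma_\lambda)=d\,\Cc(\lambda)$ for every $\bw\in\Sp$,
\begin{align*}
d\,\Cc(\lambda)+\log d&\ge D(\Pp'_{\bU_{1:T},\bY}\|\Hh^T\otimes\gamma_\lambda)\ge D(\Pp'_{\bU_{1:T},\bY}\|\Hh^T\otimes\Pp'_{\bY})\\
&\ge\sum_iD(\Pp'_{\bU_i,\bY}\|\Hh\otimes\Pp'_{\bY})\ge\sum_iD(\Pp'_{\bU_i\bY}\|\sigma_\lambda).
\end{align*}
Here $\sigma_\lambda$ is the output law of the uniform source. We used superadditivity, data processing, and the fact that the output norm has the same law for every input on $\Sp$. The vector $\bU_i\bY=\sqrt\lambda\bX_i+\bU_i\bN$ is a channel output for $\bX_i$. By the same fact about norms, the $i$-th term equals $\mathsf D_{\bX_i}(\lambda)-D(\sigma_\lambda\|\gamma_\lambda)$. By Proposition~\ref{prop}, this is $d\,\ell_i(\lambda)+o(d)$, which proves \eqref{nec}.

\subsection{Sufficiency}
Assume \eqref{suf}, and fix $\epsilon>0$. We apply Lemma~\ref{lem:slice} finitely many times and then apply Lemma~\ref{lem:plant}.

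\textit{Preliminary bounds}: Let $p_i=\pi_i(1/2)$ and $P=\sum_ip_i$. By \eqref{vpi},
\[
2\ell_i(1)\ge\int_{1/2}^1\Big(\frac1{1+s}-\frac1{1+s+p_i}\Big)\mathrm ds=\log\Big(1+\frac{p_i}{6+3p_i}\Big).
\]
Condition \eqref{suf} at $\lambda=1$ then gives $P/(6+3P)\le1/100$, so $P<1/16$. Put $\theta_i(\lambda)=\int_0^\lambda v_i^2$. Since $\pi_i$ is nondecreasing,
\begin{equation}
\theta_i(\lambda)\ge\frac1{1+\pi_i(\lambda)}-v_i(\lambda),\qquad\theta_i(0.3)\ge\int_0^{0.3}\frac{\mathrm ds}{(17/16+s)^2}>\frac3{16}.\label{theta}
\end{equation}

\textit{States and moves}: A state consists of clocks $\lambda_1,\dots,\lambda_T$ and a number $Q$, all initially zero. With $V=1-Q$, it represents the curves
\begin{equation}
\hat v_i(\lambda)=V^{-1}v_i(\lambda_i+\lambda/V).
\end{equation}
Applying Lemma~\ref{lem:slice} to these curves with $a^2=b/V$ gives another state, which we call a move of size $b$. The move increases $Q$ by $b$, and it advances each follower's clock so that $\theta_i(\lambda_i)$ increases by $b$. A leader must satisfy $b=V-v_i(\lambda_i)$, and its clock does not change. We use the following rules for as long as one applies.
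\begin{enumerate}
\item If $V-v_i(\lambda_i)>\epsilon$ for some $i$, make the move led by $i$.
\item Otherwise, if $\sum_i[\pi_i(\lambda_i+s)-\pi_i(\lambda_i)]>s/2+\epsilon$ for some $s\in(0,0.2]$, make a move of size $s$ with no leader.
\end{enumerate}

\textit{The moves are possible and finite in number}: Let $Q_i$ be the total size of the moves led by $i$, and $Q_0$ the total size of those without a leader. Then $Q=Q_0+\sum_{i\ge1}Q_i$, and $Q=\theta_i(\lambda_i)+Q_i$ for each task $i$. We show by induction that
\begin{equation}
\lambda_i\le0.3,\qquad Q_i\le\pi_i(\lambda_i),\qquad Q_0\le2\sum_i\pi_i(\lambda_i).\label{inv}
\end{equation}
Under the first rule, the leader's new $Q_i$ is $1-\theta_i(\lambda_i)-v_i(\lambda_i)$, which is at most $\pi_i(\lambda_i)$ by \eqref{theta}. Under the second rule, the new $Q_0$ is at most $2\sum_i\pi_i(\lambda_i+s)\le2P$. In both cases the new $Q$ is at most $3P<3/16$. By \eqref{theta}, the followers' new clocks therefore exist and are at most $0.3$. Under the second rule every clock advances by at least $s$, because $v_i\le1$. So \eqref{inv} is preserved.

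The first rule increases $Q$ by more than $\epsilon$, and the second increases $\sum_i\pi_i(\lambda_i)$ by more than $\epsilon$. Both quantities are nondecreasing and bounded, so the procedure stops.

\textit{The final state}: Here $V>0.8$ and neither rule applies. Let $\hat\ell_i,\hat\pi_i$ correspond to $\hat v_i$, and write $\lambda=Vs$. For $s\le0.2$, using $v_i(\lambda_i)\ge1/2$,
\[
\sum_i\hat\pi_i(\lambda)=\sum_i\Big(\frac V{v_i(\lambda_i)}-1\Big)+V\sum_i\big[\pi_i(\lambda_i+s)-\pi_i(\lambda_i)\big]\le\frac\lambda2+3T\epsilon .
\]
We also have
\[
2\hat\ell_i'(\lambda)\le\frac{\hat\pi_i(\lambda)}{(1+\lambda)^2},\qquad2\Cc_0'(\lambda)=\frac\lambda{(1+\lambda)(2+\lambda)}\ge\frac{\lambda/2}{(1+\lambda)^2}.
\]
Integration gives $\sum_i\hat\ell_i(\lambda)\le\Cc_0(\lambda)+T\epsilon$ in this range.

For $s\ge0.2$, the bound $V\le v_i(\lambda_i)+\epsilon\le(1+\lambda_i)^{-1}+\epsilon$ gives
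\[
\hat\ell_i(\lambda)=\frac12\log\frac{1+Vs}{1+s/(1+\lambda_i)}+\ell_i(\lambda_i+s)-\ell_i(\lambda_i)\le\epsilon+\ell_i(0.3+s).
\]
Since $V>0.8$ and $s\ge0.2$,
\[
\frac{0.3+s}{100}\le\frac s{40}\le\frac{V^2s^2}{4(1+Vs)} .
\]
So \eqref{suf} gives $\sum_i\hat\ell_i(\lambda)\le\Cc_0(\lambda)+T\epsilon$ in this range too.

Lemmas~\ref{lem:slice} and~\ref{lem:plant} now yield $\mathsf g(v_{1:T})\le\mathsf g(\hat v_{1:T})\le\sqrt{2T\epsilon/c_0}$. As $\epsilon$ is arbitrary, $\E G\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:count}}\label{app:count}
Let $\lambda_*$ be the first SNR at which $\sum_i\ell_i$ equals $2.4$. If there is none, put $\lambda_*=\infty$ and interpret values there as limits. By \eqref{nec}, $\lambda_*\ge e^{4.8}-1>100$. Keep the $\lfloor T/500\rfloor$ tasks with the smallest $\ell_i(\lambda_*)$, and let $L$ be their total load. Then $L(\lambda_*)\le0.0048$.

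For $\lambda\le\lambda_*$, convexity in $t=\lambda/(1+\lambda)$ gives
\[
L(\lambda)\le\frac{0.0048}{0.99}\,t\le\frac t{200}\le\frac\lambda{2(100+\lambda)}\le\Cc(\lambda/100).
\]
For $\lambda>\lambda_*$, the discarded tasks have total load at least $2.39>\frac12\log100$. So \eqref{nec} gives $L(\lambda)\le\frac12\log\frac{1+\lambda}{100}\le\Cc(\lambda/100)$. By Theorem~\ref{thm:main}(b), the retained tasks are compatible. This gives the lower bound on $T^*(\A)$. The upper bound is Theorem~\ref{thm:main}(a). \hfill$\square$

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Here $\bx,\bx'$ are unit vectors, $C$ denotes constants depending only on $B$, and $\mathsf P=\mathsf P(\xi)$. Put $f(\bx)=\big(\int R\,\mathrm d\sigma-R(\sqrt d\,\bx)\big)/d$ and $f_i(\bx)=f(\bU_i\bx)$. Then $\mathcal K_T\neq\emptyset$ exactly when $\max_{\bx}\min_{i\le T}f_i(\bx)\ge\Delta$.

\subsection{Weighted Sums of Losses}
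For a fixed unit vector $\bm\omega\in\mathbb R^n$, let $S=\sum_i\omega_if_i$ and $\zeta=\max_i|\omega_i|$. We show that
\begin{equation}
\limsup_{d\to\infty}\big|\E\max S-\mathsf P\big|\le C\zeta^{1/3}.\label{clt}
\end{equation}

Let $\Omega_{ab}=x_a\partial_b-x_b\partial_a$ for $a<b$, so that $\Delta_{\mathrm S}=\sum_{a<b}\Omega_{ab}^2$ is the spherical Laplacian. The vector $\Omega f=(\Omega_{ab}f)_{a<b}=\bx\wedge\nabla f$ has norm at most $B$ and is $2B$-Lipschitz along geodesics. Let $h=d\,(-\Delta_{\mathrm S})^{-1}f=d\int_0^\infty e^{t\Delta_{\mathrm S}}f\,\mathrm dt$. The heat semigroup contracts Lipschitz constants by the factor $e^{-(d-2)t}$ \cite{BGL}, and it commutes with each $\Omega_{ab}$. Applying this to $f$ and to every unit linear combination of the $\Omega_{ab}f$ shows that $\Omega h$ is bounded by $C$ and is $C$-Lipschitz. Hence
\[
\Gamma_i(\bx,\bx')=\langle\Omega h(\bU_i\bx),\Omega f(\bU_i\bx')\rangle
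\]
is $C$-Lipschitz in $\bU_i$. Let $\Gamma=\sum_i\omega_i^2\Gamma_i$. Integration by parts on $SO(d)$ gives $\E\Gamma(\bx,\bx')=\xi_d(\langle\bx,\bx'\rangle)$. It also gives, for a smooth function $\Psi$ of finitely many values of $S$,
\begin{equation}
\E[S(\bx)\Psi(S)]=\frac1d\sum_{\bx'}\E[\Gamma(\bx,\bx')\,\partial_{\bx'}\Psi(S)].\label{stein}
\end{equation}

Let $\xi^K$ be the truncation of $\xi$ at degree $K$, and let $H$ be the corresponding Gaussian field, independent of $S$. The increment $S(\bx)-S(\bx')$ has mean zero and is $C\|\bx-\bx'\|$-Lipschitz in the rotations. By \eqref{conc}, it is sub-Gaussian with parameter $C\|\bx-\bx'\|/\sqrt d$. Taking variances gives $\xi^K(1)-\xi^K(q)\le\xi(1)-\xi(q)\le C(1-q)$. So the increments of $H$ obey the same bound, uniformly in $K$. In particular, $\mathsf P<\infty$ by Dudley's inequality \cite{Vershynin}.

Let $\mathcal X$ be a $\zeta$-net of the unit sphere with $\log|\mathcal X|\le d\Lambda$, where $\Lambda=\log(3/\zeta)$. By Dudley's inequality, restricting $S$ or $H$ to $\mathcal X$ changes its expected maximum by at most $C\zeta\sqrt\Lambda$. Each $\Gamma(\bx,\bx')$ is $C\zeta$-Lipschitz in the rotations, so \eqref{conc} gives
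\[
\varepsilon:=\E\max_{\bx,\bx'\in\mathcal X}\big|\Gamma(\bx,\bx')-\xi^K(\langle\bx,\bx'\rangle)\big|\le C\zeta\sqrt\Lambda+\|\xi_d-\xi^K\|_\infty .
\]
The function $F(y)=(\beta d)^{-1}\log\sum_{\bx\in\mathcal X}e^{\beta dy_{\bx}}$ is within $\Lambda/\beta$ of the maximum, and $\sum_{\bx,\bx'}|\partial_{\bx}\partial_{\bx'}F|\le2\beta d$. By \eqref{stein} and Gaussian integration by parts,
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E F\big(\sqrt s\,S+\sqrt{1-s}\,H\big)\Big|=\frac1{2d}\Big|\E\sum_{\bx,\bx'}(\Gamma-\xi^K)\,\partial_{\bx}\partial_{\bx'}F\Big|\le\beta\varepsilon .
\]
Optimizing $\beta$ gives $|\E\max S-\E\max H|\le C\sqrt{\Lambda\varepsilon}+C\zeta\sqrt\Lambda$. Let $d\to\infty$ and then $K\to\infty$, and use \eqref{parisi}. This proves \eqref{clt}.

The maximum of $S$ is $C$-Lipschitz in the rotations, so it is within $o_P(1)$ of its mean. If $\mathcal K_T\neq\emptyset$, then equal weights give $\max S\ge\sqrt T\Delta$. With \eqref{clt}, this proves the second case of the theorem, because $T$ is large there when $\Delta$ is small.

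\subsection{From the Average Loss to Every Loss}
Fix $\tau\in(0,1/2)$ and take $n=\lfloor(1-2\tau)^2\mathsf P^2/\Delta^2\rfloor$ tasks. For $\mathcal S\subseteq\{1,\dots,n\}$, let $c_i=1-\tau\mathbf 1\{i\in\mathcal S\}$. By \eqref{clt}, with probability tending to one,
\[
\Big|\,\|\bm c\|^{-1}\max_{\bx}\sum_ic_if_i(\bx)-\mathsf P\,\Big|\le\kappa:=Cn^{-1/6}
\]
for all $2^n$ choices of $\mathcal S$ simultaneously.

Let $\bx^*$ maximize $\sum_if_i$. Take $\mathcal S=\{i:f_i(\bx^*)<(1-\tau)\mathsf P/\sqrt n\}$, and put $p=|\mathcal S|/n$. Since $\|\bm c\|/\sqrt n\le1-\tau p+\tau^2p/2$,
\[
\mathsf P-\kappa-\tau(1-\tau)p\,\mathsf P\le\frac1{\sqrt n}\sum_ic_if_i(\bx^*)\le\Big(1-\tau p+\frac{\tau^2p}2\Big)\mathsf P+\kappa .
\]
Thus $p\le4\kappa/(\tau^2\mathsf P)$, which is at most $\tau$ when $\Delta$ is small. So some $T'=\lceil(1-\tau)n\rceil$ of the tasks satisfy $\max_{\bx}\min_if_i(\bx)\ge(1-\tau)\mathsf P/\sqrt n$.

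By exchangeability, the first $T'$ tasks have this property with probability at least $2^{-n-1}$ for large $d$. This bound does not depend on $d$, and the max-min is $C$-Lipschitz in the rotations. By \eqref{conc}, it is therefore at least $(1-2\tau)\mathsf P/\sqrt n\ge\Delta$ with probability tending to one. Taking $\tau$ small in terms of $\epsilon$ proves the first case. \hfill$\square$

\end{document}
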